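# Update Coefficients Alone Can Make a Frozen Diffusion Model Generate Any Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion sampler combines a score function with two scalar coefficients per step. Recent theory shows that many coefficient choices recover the data distribution. We ask which distributions can be reached as the coefficients vary while the score stays fixed. Under a generic condition on the second and third moments of the data, there is exactly one obstruction: independent groups of principal components remain independent. For typical data, therefore, every distribution on $\mathbb R^d$ can be generated. Nonnegative relative steps bounded by any constant above $2$ suffice, and no constant below $2$ does. With unbounded steps, a target with $M$ atoms takes $O(Md)$ score evaluations regardless of the accuracy, and this order is optimal. Universality also holds for a class of inexact scores that is open under smooth perturbations.

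## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) split generative modeling into two tasks. Training produces score estimates $s_t$. Sampling inserts them into a recursion
$$
Y_T\sim\mathcal N(0,I_d),\qquad Y_{t-1}=\frac1{\sqrt{\alpha_t}}\big(Y_t+\eta_ts_t(Y_t)+\sigma_tZ_t\big),\quad t=T,\dots,2, \tag{1}
$$
with independent standard Gaussian vectors $Z_t$, a noise schedule $(\alpha_t)$, and nonrandom scalar coefficients $(\eta_t,\sigma_t)$.

Early guarantees for data of low intrinsic dimension $k$ required particular coefficients (Li and Yan, 2024; Liang et al., 2025). Cai, Jiao and Li (2026) showed that a much wider class reaches accuracy $\varepsilon$ in $\widetilde O(k/\varepsilon)$ steps. Their class consists of samplers with small steps and nearly correct effective noise variance. In practice, coefficients are also learned for a frozen model, with no such constraints (Watson et al., 2022; Shaul et al., 2024).

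Both developments suggest that the score decides what is generated and the coefficients decide how accurately. The coefficients do look too weak to do more. They treat all directions alike, they never see the iterate, and they must visit the noise levels in order. This leads to our question:

> *With the score held fixed, which distributions can be generated by choosing the coefficients alone?*

**Our contribution.** We answer this question for all compactly supported data that satisfy one explicit, generic moment condition.

- **Attainable distributions.** They are exactly the product distributions over the independent groups of principal components. For almost every training set of at least $3d$ points, this means all distributions on $\mathbb R^d$.
- **A threshold.** Universality holds with no injected noise and $0\le\eta_t\le\bar h(1-\bar\alpha_t)$, where $\bar\alpha_t=\prod_{j\le t}\alpha_j$, for every $\bar h>2$. It fails for every $\bar h<2$, even with noise.
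- **Optimal cost.** For almost every such training set and almost every target set of $M$ points, $\Theta(Md)$ score evaluations are necessary and sufficient for arbitrary accuracy.
- **Inexact scores.** Universality also holds for score estimates that need not be accurate or be gradients.

To our knowledge, these are the first universality results for the recursion (1). The closest results in control theory use several freely switched vector fields, or matrix and bias controls (see Section 4).

## 2 Preliminaries and problem setup

**Forward process.** Let $X_0\sim p_{\mathsf{data}}$ be centered, with $\|X_0\|\le R$. The exact score $s_t^\star$ is the gradient of the log-density of $\sqrt{\bar\alpha_t}X_0+\sqrt{1-\bar\alpha_t}Z$. We take $s_t=s_t^\star$ except in Theorem 3.

For each $T$, a schedule with $\alpha_t\in(0,1)$ is given. We only assume that, as $T\to\infty$,
$$
\bar\alpha_T\to0,\qquad \bar\alpha_1\to1,\qquad \max_t(\bar\alpha_{t-1}-\bar\alpha_t)\to0. \tag{2}
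$$
The schedule of Cai et al. (2026) has these properties.

**Update coefficients.** Define the *relative step* $h_t=\eta_t/(1-\bar\alpha_t)$ and the *level* $b_t=\bar\alpha_t/(1-\bar\alpha_t)$. Levels increase as sampling proceeds. Put
$$
\Lambda_b(\theta)=\log\mathbb E\exp\big(\langle\theta,X_0\rangle-\tfrac b2\|X_0\|^2\big),\qquad \Lambda=\Lambda_0,\qquad m_b(x)=\nabla\Lambda_b(bx).
$$
Thus $m_b$ is the posterior mean of $X_0$ under Gaussian noise of variance $1/b$. By Tweedie's formula, $U_t=Y_t/\sqrt{\bar\alpha_t}$ satisfies
$$
U_{t-1}=F_{h_t,b_t}(U_t)+\frac{\sigma_t}{\sqrt{\bar\alpha_t}}Z_t,\qquad F_{h,b}(x):=(1-h)x+h\,m_b(x). \tag{3}
$$
The number of *score evaluations* is $\#\{t:\eta_t\ne0\}$.

A probability law $q$ on $\mathbb R^d$ is *attainable* if coefficients can be chosen for each large $T$ so that $Y_1$ converges weakly to $q$. The coefficients may depend on both $p_{\mathsf{data}}$ and $q$.

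**Structure of the data.** Let $\Sigma=\mathbb E[X_0X_0^\top]$ and $w=\mathbb E[\|X_0\|^2X_0]$.

**Assumption 1.** $\det[\,w,\Sigma w,\dots,\Sigma^{d-1}w\,]\ne0$.

The sampler commutes with orthogonal changes of coordinates, so we take $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. By the Vandermonde formula, Assumption 1 says that the $\lambda_i$ are distinct and every $w_i$ is nonzero.

The *interaction graph* on $[d]$ joins $i\ne j$ when $\partial_i\partial_j\Lambda\not\equiv0$. Its connected components are the *blocks*. Independence of groups of coordinates is equivalent to additivity of $\Lambda$. Hence the blocks form the finest partition of the principal components into mutually independent groups. Let $r<d$ be the largest graph radius of a block.

## 3 Results

Our main theorem describes all attainable laws.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) A law is attainable if and only if it is a product over the blocks. In particular, if there is a single block, every law on $\mathbb R^d$ is attainable.*

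*(b) For any $\bar h>2$, every such product is attainable with $\sigma_t=0$ and $0\le h_t\le\bar h$ for all $t$. If it has a density, allowing $\sigma_2>0$ gives convergence in total variation.*

*(c) If $0\le h_t\le\bar h$ for all $t$, where $1\le\bar h<2$, then for any $(\sigma_t)$ and any unit vector $u$,*
$$
\mathbb P\Big\{\langle u,Y_1\rangle>\frac{\bar hR}{2-\bar h}\Big\}\le\frac12 .
$$
*Hence such steps cannot attain a point mass outside the ball of radius $\bar hR/(2-\bar h)$.*

The value $2$ has a simple meaning. The effective variance of Cai et al. (2026) obeys $\alpha_tv_{t-1}=(1-h_t)^2v_t+\sigma_t^2$. Among nonnegative steps, universality begins as soon as the factor $(1-h_t)^2$ may exceed one.

The next result counts the steps needed to replace the data by another finite data set.

**Theorem 2.** *(a) Suppose Assumption 1 holds and there is a single block. Every law with at most $M$ atoms is attainable with $\sigma_t=0$, $\eta_t\ge0$, and at most $Cd(M+r)$ score evaluations, where $C$ is a universal constant.*

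*(b) Suppose $p_{\mathsf{data}}$ has finite support. For Lebesgue-almost every $(y^1,\dots,y^M)\in\mathbb R^{Md}$, attaining the uniform law on these points requires at least $(Md-2)/3$ score evaluations. This holds for arbitrary real coefficients and arbitrary schedules.*

The count in (a) does not grow as the error tends to zero. Accuracy is paid for in the size and precision of the coefficients and in the range of noise levels.

**Typical data are universal.** The hypotheses hold for almost every training set.

**Proposition 1.** *Let $N\ge3d$. For Lebesgue-almost every set of $N$ points in $\mathbb R^d$, the centered empirical distribution satisfies Assumption 1 and has a complete interaction graph.*

For these data $r\le1$, so the two bounds in Theorem 2 match in order. Low intrinsic dimension does not restrict the output: a training set of $3d$ points has metric entropy at most $\log(3d)$, yet its score generates every full-dimensional law.

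Some nondegeneracy assumption is necessary. If an orthogonal map $O$ preserves the data law, it preserves every output law. Assumption 1 forces $O=I$, because $O$ fixes each vector $\Sigma^jw$.

**One sampler, many models.** A single coefficient sequence can assign unrelated outputs to different models.

**Corollary 1.** *Let $p_1,\dots,p_L$ be centered, compactly supported laws on $\mathbb R^{d_1},\dots,\mathbb R^{d_L}$. Suppose each satisfies Assumption 1 and has a single block, and no two share a covariance eigenvalue. Let $q_\ell$ be any law on $\mathbb R^{d_\ell}$, and let $\bar h>2$. Then there are common coefficients, with $\sigma_t=0$ and $0\le h_t\le\bar h$, under which the score of $p_\ell$ attains $q_\ell$ for every $\ell$.*

Take $q_\ell=p_\ell$ for $\ell<L$. The sampler is then asymptotically exact on $L-1$ benchmarks and produces any prescribed law on the last model. So accuracy on finitely many such benchmarks does not certify a coefficient sequence.

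**Inexact scores.** A score estimate corresponds to a denoiser $\widehat m(x,b)$ that replaces $m_b(x)$ in (3). The following theorem does not refer to a data distribution.

**Theorem 3.** *Let $d\ge3$. Let $\widehat m$ be smooth and bounded on $\mathbb R^d\times\mathcal I$, where $\mathcal I\subset(0,\infty)$ is an open interval containing $b_*$. Suppose that:*

1. *$\widehat m(\cdot,b_*)$ is a contraction, with fixed point $x_*$;*
2. *its Jacobian at $x_*$ has $d$ distinct real eigenvalues;*
3. *in the corresponding eigenbasis, $\partial_b\widehat m_j\ne0$ for all $j$ and $\partial_i^2\widehat m_j\neq0$ for all $i\ne j$, at $(x_*,b_*)$.*

*Then every law on $\mathbb R^d$ is attainable with $\eta_t\ge0$, a single nonzero $\sigma_t$, and score evaluations only at levels in $\mathcal I$.*

These hypotheses persist under smooth perturbations that are small in the uniform $C^2$ norm. They hold for the exact denoiser at every small $b_*$, provided Assumption 1 holds and $\mathbb E[X_{0,i}^2X_{0,j}]\ne0$ for $i\ne j$. Indeed, $\|\nabla m_b\|\le bR^2$. As $b\to0$, the fixed point tends to $0$. At that point, $b^{-1}\nabla m_b$, $\partial_bm_b$ and $b^{-2}\nabla^2m_b$ tend to $\Sigma$, $-w/2$ and the third moment tensor.

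## 4 Other related works

**Coefficient design.** Li and Yan (2024) and Liang et al. (2025) give one-step lower bounds for poorly matched coefficients. Cai et al. (2026) avoid these bounds by comparing the sampler with a forward process of adjusted variance. Our coefficients lie outside their small-step class.

Shaul et al. (2024) study expressive power by proving that their learned solvers contain earlier solver families. Kim et al. (2026) point out that a scalar-coefficient update is confined to the span of the stored velocity evaluations. That restriction concerns one step. Theorem 1 determines which restrictions remain after many steps.

**Universal approximation by controlled dynamics.** Cuchiero et al. (2020) interpolate arbitrary finite training sets using five fixed vector fields with independent scalar controls. Scagliotti and Farinelli (2023) approximate transport maps with linear-control systems. Li et al. (2023) and Ruiz-Balet and Zuazua (2023) prove universality for neural ODEs. The latter cut the initial law into slabs and send the slabs to atoms, a strategy we also use.

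The closest result is that of Duan and Cai (2023, Theorem 2). They show that one sufficiently nonlinear field $f$ is universal when all fields $Df(A\,\cdot+c)$ are available, with $D,A$ diagonal and $c$ a vector. Recursion (1) has no matrix or vector controls, and the main step of our proof is to build them from one nonnegative scalar per step.

We also borrow additive coupling layers (Dinh et al., 2015), the rescaling of an activation to isolate its linear or quadratic part (Kidger and Lyons, 2020), the polynomial view of Richardson iteration, and Koenigs' linearization of an attracting fixed point.

## 5 Discussion

For typical data, the coefficients of a diffusion sampler can encode any target distribution, at a constant number of score evaluations per target coordinate. These are results about expressive power. The constructions need finely tuned coefficients and query the score at inputs atypical of the forward process. We do not claim that they are practical, or that solver training finds them.

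Several questions remain open. We do not settle the endpoint $\bar h=2$, and below it we do not describe the attainable laws near the data. We also do not treat data with symmetries. Finally, Theorem 2(a) uses unbounded steps, and the optimal dependence on accuracy under a fixed bound $\bar h>2$ is unknown.

## Appendix A. Analysis

### A.1 Preliminaries

The function $\Lambda_b(\theta)$ is real analytic in $(b,\theta)\in\mathbb R\times\mathbb R^d$. Its gradient and Hessian in $\theta$ are the mean and covariance of a tilted data law. Hence
$$
\|\nabla\Lambda_b\|\le R,\qquad\|\nabla^2\Lambda_b\|\le R^2,\qquad\nabla^2\Lambda(0)=\Sigma,\qquad\nabla\Lambda_b(0)=-\tfrac b2w+O(b^2). \tag{4}
$$

**Programs and cost.** Fix $\bar h>2$. A *program* is a map
$$
F_{h_n,\beta_n}\circ\dots\circ F_{h_1,\beta_1},\qquad h_j\ge0,\quad 0<\beta_1\le\dots\le\beta_n.
$$
The empty program is the identity.

A continuous map $\Phi:\mathbb R^d\to\mathbb R^d$ has *cost at most $n$* if, for every compact $K$ and all $\epsilon,\beta>0$, there are programs of both of the following kinds that use only levels at most $\beta$ and are within $\epsilon$ of $\Phi$ on $K$:

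- a program with at most $n$ steps;
- a program of any finite length with all $h_j\le\bar h$.

A law has *cost at most $n$* if it is a weak limit of laws of $\Phi(Z)$, where $Z\sim\mathcal N(0,I_d)$ and each $\Phi$ has cost at most $n$. By definition, cost bounds pass to locally uniform limits of maps and to weak limits of laws.

**Lemma 1.** *(a) Cost is subadditive under composition of maps.*

*(b) Suppose $\nu$ has cost at most $n$, and maps of cost at most $n'$ converge $\nu$-almost everywhere to $\Phi$. Then the image law $\Phi_\#\nu$ has cost at most $n+n'$.*

*(c) A law of cost at most $n$ is attainable with $\sigma_t=0$, $h_t\ge0$, and at most $n+1$ evaluations. It is also attainable with $\sigma_t=0$ and $0\le h_t\le\bar h$.*

**Lemma 2.** *For every $a\in\mathbb R$, the maps*
$$
x\mapsto ax,\qquad N_a(x):=ax+\nabla\Lambda(x),\qquad x\mapsto x+w/2
$$
*have cost at most $2$, $3$ and $5$, respectively.*

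The next lemma turns these scalar operations into operations on individual coordinates. We write $\odot$ for the entrywise product.

**Lemma 3.** *Under Assumption 1, each of the following maps has cost at most $Cd$.*

*(a) Every diagonal linear map, and every translation.*

*(b) For $J\subseteq[d]$ and $\theta,\omega,\gamma\in\mathbb R^d$ with $\omega_j=0$ on $J$, the coupling map*
$$
x\mapsto x+\sum_{j\in J}\gamma_j\,\partial_j\Lambda(\theta+\omega\odot x)\,e_j. \tag{5}
$$

*(c) For a block $B$, an index $i\in B$, numbers $c,L>0$ and $u,v\in\mathbb R$, the map that performs*
$$
x_i\mapsto x_i+c\,\phi\big(L(x_i-u)\big)+v,\qquad\phi(t):=\partial_i\Lambda(te_i),
$$
*sets the other coordinates in $B$ to zero, and fixes the coordinates outside $B$.*

A coordinate *separates* a list of points if it takes pairwise distinct values on them.

**Lemma 4.** *Let $B$ be a block, $x^1,\dots,x^M\in\mathbb R^B$, and $J\subset B$. Suppose each $j\in J$ has a neighbor outside $J$ that separates these points. Consider maps (5) with $\omega$ supported on $B\setminus J$.*

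*(a) If the points vanish on $J$, one such map makes every coordinate in $J$ separating.*

*(b) A composition of $M$ such maps gives the points any prescribed coordinates on $J$.*

### A.2 Proof of Theorems 1 and 2

**Reprogramming one block.** Let $B$ be a block and let $q_B$ have $M$ atoms $y^1,\dots,y^M\in\mathbb R^B$, with positive weights $q_1,\dots,q_M$. We claim that, for any law $\nu$ on the remaining coordinates,
$$
\mathcal N(0,I_B)\otimes\nu\ \text{ has cost at most }n\quad\Longrightarrow\quad q_B\otimes\nu\ \text{ has cost at most }n+Cd(M+r). \tag{6}
$$
Cost bounds pass to weak limits, so we may assume that every coordinate in $B$ separates the atoms. Choose $i\in B$ within graph distance $r$ of all of $B$. Order the atoms so that $y_i^1<\dots<y_i^M$.

*Step 1: generate one coordinate.* Since $w_i\ne0$, the centered variable $X_{0,i}$ is nonconstant. Thus the function $\phi$ in Lemma 3(c) is bounded and strictly increasing. Given $\Delta>0$, take
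$$
c=\frac{\Delta}{\phi(+\infty)-\phi(-\infty)},\qquad v=-c\,\phi(-\infty),\qquad L\to\infty.
$$
Away from $x_i=u$, the map on coordinate $i$ converges to the jump $x_i\mapsto x_i+\Delta\mathbf 1\{x_i>u\}$.

Let $u_m$ be the standard normal quantile of $q_1+\dots+q_m$. First multiply coordinate $i$ by $\epsilon>0$ and set the rest of $B$ to zero. Then, for $m=M-1,\dots,1$, apply the jump of size $y_i^{m+1}-y_i^m$ at $\epsilon u_m$. Earlier jumps move no point across a later threshold, so each threshold is hit with probability zero and Lemma 1(b) applies. After a translation, coordinate $i$ equals
$$
\epsilon G+y_i^1+\sum_{m<M}(y_i^{m+1}-y_i^m)\mathbf 1\{G>u_m\},\qquad G\sim\mathcal N(0,1).
$$
Let $\epsilon\to0$. At cost $O(Md)$, the block now has the law $\sum_mq_m\delta_{y_i^me_i}$. This proves (6) if $|B|=1$.

*Step 2: make all coordinates separating.* For $\ell=1,2,\dots$, apply Lemma 4(a) with $J$ the set of vertices at distance $\ell$ from $i$. Each such vertex has a separating neighbor at distance $\ell-1$. The total cost is $O(rd)$.

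*Step 3: move the atoms.* Apply Lemma 4(b) to the vertices at odd distance from $i$, giving them their target values. These coordinates remain separating, because they separate the target atoms. Every vertex at even distance, including $i$, has a neighbor at odd distance. A second application of Lemma 4(b) therefore gives the even vertices their target values. The cost is $O(Md)$.

All these operations fix the coordinates outside $B$ and do not depend on them. This proves (6).

**Proof of Theorem 1(a), (b) and Theorem 2(a).** The standard Gaussian has cost zero. So Theorem 2(a) follows from (6) and Lemma 1(c).

Applying (6) to each block in turn shows that every finitely supported product law is attainable with $\sigma_t=0$ and $0\le h_t\le\bar h$. These laws are weakly dense among all products. The laws attainable under this restriction form a weakly closed set, by a diagonal argument. Hence every product is attainable in this way.

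Suppose $q$ has a density, and let $\nu_T\Rightarrow q$ be the output laws just constructed. Setting $\sigma_2=\sqrt{\alpha_2}\,\varsigma$ changes the output law to $\nu_T*\mathcal N(0,\varsigma^2I)$. For fixed $\varsigma>0$, its density converges pointwise to that of $q*\mathcal N(0,\varsigma^2I)$. Scheffé's lemma gives convergence in total variation. The latter law tends to $q$ in total variation as $\varsigma\to0$, so it suffices to let $\varsigma\to0$ slowly with $T$.

Conversely, the blocks of $X_0$ are independent, so $m_b$ acts separately on each block. The initialization and the noise are independent across blocks. By (3), every output law is a product, and so is every weak limit.

**Proof of Theorem 1(c).** Write $U_t=G_t+E_t$, where $G_T=U_T$, $E_T=0$, and
$$
G_{t-1}=(1-h_t)G_t+\sigma_tZ_t/\sqrt{\bar\alpha_t},\qquad E_{t-1}=(1-h_t)E_t+h_tm_{b_t}(U_t).
$$
Put $R'=\bar hR/(2-\bar h)$. Since $|1-h|R'+hR\le R'$ for $h\in[0,\bar h]$, induction gives $\|E_t\|\le R'$. Thus $\langle u,Y_1\rangle>R'$ implies $\langle u,G_1\rangle>0$. The vector $G_1$ is centered Gaussian, so this has probability at most $1/2$. The bound passes to weak limits because the half-space is open.

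**Proof of Theorem 2(b).** Consider samplers with at most $n$ evaluations, where $3n+2<Md$. Merge the Gaussian noises between consecutive evaluations. The output then has the law of $\Phi_\xi(W)$, where $W$ is standard Gaussian in $\mathbb R^{(n+1)d}$. The parameter $\xi\in\mathbb R^{3n+2}$ lists $n$ steps, $n$ levels, $n+1$ noise amplitudes, and the final factor $\sqrt{\bar\alpha_1}$.

For finitely supported data, $(\xi,z)\mapsto\Phi_\xi(z)$ is built from arithmetic operations and exponentials. It is therefore definable in the real exponential field, which is o-minimal (Wilkie, 1996). We use three standard facts about this structure (van den Dries, 1998, Chapters 3–4):

- definable maps do not increase dimension;
- taking the closure of a definable set preserves its dimension;
- a definable subset of $\mathbb R^{Md}$ of dimension below $Md$ is Lebesgue null.

Consequently, for every $\mathbf z=(z^1,\dots,z^M)$, the set
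$$
S_{\mathbf z}=\overline{\big\{(\Phi_\xi(z^1),\dots,\Phi_\xi(z^M)):\xi\in\mathbb R^{3n+2}\big\}}
$$
is null. The relation $\mathbf y\in S_{\mathbf z}$ is definable, hence Borel. Let $\mathbf W=(W^1,\dots,W^M)$ consist of independent copies of $W$. Fubini's theorem gives
$$
\mathbb P\{\mathbf y\in S_{\mathbf W}\}=0\quad\text{for almost every }\mathbf y\in\mathbb R^{Md}. \tag{7}
$$

Now suppose $\Phi_{\xi_k}(W)$ converges weakly to the uniform law on $\mathbf y=(y^1,\dots,y^M)$. If $\epsilon_k\to0$ slowly enough, the events
$$
A_k=\big\{\|\Phi_{\xi_k}(W^m)-y^m\|<\epsilon_k\text{ for all }m\big\}
$$
satisfy $\liminf_k\mathbb P(A_k)\ge M^{-M}$. With probability at least $M^{-M}$, infinitely many of them occur, and then $\mathbf y\in S_{\mathbf W}$. By (7), such $\mathbf y$ form a null set. ∎

### A.3 Proof of Theorem 3

Here programs are formed with $\widehat m$ in place of $m_b$, and we work in the eigenbasis of the theorem. Write
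$$
A=\nabla_x\widehat m(x_*,b_*)-I=-\operatorname{diag}(\mu_1,\dots,\mu_d),
$$
where the $\mu_i$ are positive and distinct. By the implicit function theorem, $x_*$ lies on a smooth curve $b\mapsto x_b$ of fixed points. Its velocity at $b_*$ is $\dot x=-A^{-1}\partial_b\widehat m$, which has no zero coordinate.

For a diagonal matrix $D$, consider the polynomial of degree at most $d$ with value $1$ at $0$ and value $D_{ii}$ at $\mu_i$. When $D=0$, it has $d$ simple positive roots. The same is then true for small $D$. Taking $h_1,\dots,h_d$ to be the reciprocals of the roots gives
$$
D=\prod_{j=1}^d(I+h_jA),\qquad h_j>0. \tag{8}
$$
Fix $\kappa\in(0,1)$ small enough that (8) applies to $D=\kappa I$.

We run the sampler in a shrinking neighborhood of the fixed point. For $u\in\mathbb R$, put
$$
b_{u,n}=b_*+u\kappa^n,\qquad\chi_{u,n}(y)=x_{b_{u,n}}+\kappa^ny.
$$
Call a continuous map $\Phi$ on an open subset of $\mathbb R^d$ *available* if the following holds. For every compact $K$ in its domain, every $\epsilon>0$ and every $u$, there are $u'\ge u$ and programs $P_n$ with levels in $[b_{u,n},b_{u',n}]$ such that
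$$
\limsup_{n\to\infty}\ \sup_K\big\|\chi_{u',n}^{-1}\circ P_n\circ\chi_{u,n}-\Phi\big\|\le\epsilon.
$$
Compositions of available maps are available: start the second sequence of programs at $u'$ and use uniform continuity on compact sets. So are locally uniform limits of available maps whose domains exhaust $\mathbb R^d$.

**Lemma 5.** *All diagonal maps, all translations, and all shears $y\mapsto y+f(y_i)e_j$, with $i\ne j$ and $f$ a polynomial, are available.*

Let $Z$ be the sampler's standard noise, written in the eigenbasis. It is a nondegenerate Gaussian vector. Let $q$ be finitely supported, with its second coordinate separating the atoms. Some step function of the first coordinate of $Z$ has the second marginal of $q$ as its law. By the Weierstrass theorem, it is a limit in probability of polynomials $f_k$ of that coordinate. For $j\ne2$, let $g_j$ be a polynomial that interpolates the $j$-th coordinate of the atoms as a function of the second.

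Now set all coordinates except $y_1$ to zero, add $f_k(y_1)$ to $y_2$, set $y_1$ to zero, and add $g_j(y_2)$ to each $y_j$ with $j\ne2$. This map is available, and its image of $Z$ converges in law to $q$. Hence the laws of $x_*+\Phi(Z)$, with $\Phi$ available on $\mathbb R^d$, are weakly dense. It remains to attain each of them, which we do in four stages.

1. Repeat the step $h=1$ at level $b_*$. By boundedness and contraction, finitely many repetitions map all of $\mathbb R^d$ to within $\kappa^{2n}$ of $x_*$.
2. Add the noise $\kappa^nZ$. The state becomes $\chi_{0,n}(Z+o(1))$.
3. Run the programs for $A^{-1}\Phi$, starting from $u=0$.
4. Take one step with $h=\kappa^{-n}$ at level $b_{u',n}$. By Taylor's theorem, this sends $\chi_{u',n}(y)$ to $x_*+Ay+o(1)$, locally uniformly in $y$.

Taking $K$ large, $\epsilon$ small and then $n$ large makes the result arbitrarily close in probability to $x_*+\Phi(Z)$, with all levels in $\mathcal I$.

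With these choices fixed, use (2) to place the finitely many operations at distinct times whose levels converge to the prescribed ones. Set all other coefficients to zero. The first active step has bounded output whatever its input, and the later steps converge uniformly on compact sets. Since $\bar\alpha_1\to1$, the same approximation holds for $Y_1$ for all large $T$. ∎

## Appendix B. Proof of lemmas and corollaries

### B.1 Proof of Lemma 1

(a) To approximate $\Psi\circ\Phi$ on $K$, first choose a program $Q$ within $\epsilon/2$ of $\Psi$ on $\Phi(K)$. By (4), $Q$ is Lipschitz, say with constant $L\ge1$. Then choose a program $P$ within $\epsilon/(2L)$ of $\Phi$ on $K$, with levels at most $\beta$ and at most the lowest level of $Q$. The composition $Q\circ P$ is a program and has error at most $\epsilon$. This works for both kinds of program.

(b) For each approximating map, apply (a) and the continuous mapping theorem. The image laws converge weakly to $\Phi_\#\nu$ by dominated convergence.

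(c) Fix a program $P$ with levels $\beta_j$. Set $h_T=1-\sqrt{\bar\alpha_T}\in(0,1)$. Since $b_T/\sqrt{\bar\alpha_T}\to0$, (4) gives
$$
U_{T-1}-Y_T=h_T\nabla\Lambda_{b_T}\big(b_TY_T/\sqrt{\bar\alpha_T}\big)\to0
$$
in probability. By (2), there are times $T>t_1>t_2>\dots\ge2$ with $b_{t_j}\to\beta_j$. Take the steps of $P$ at these times and set all remaining coefficients to zero. Then $Y_1$ converges in law to $P(Z)$. A diagonal argument over programs of either kind finishes the proof. ∎

### B.2 Proof of Lemma 2

All limits below are locally uniform.

**Dilations.** By (4), $F_{h,b}(x)\to(1-h)x$ as $b\to0$. Every real number is a product of two numbers in $(-\infty,1]$. It is also a finite product of numbers in $[1-\bar h,1]$, because $1-\bar h<-1$. This gives both kinds of program. Since dilations can be performed at arbitrarily low levels, they may precede steps at any given level.

**The map $N_a$.** For small $b$ we have $1-ab\in[0,2]$, and
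$$
F_{1-ab,\,b}(x/b)=ax+(1-ab)\nabla\Lambda_b(x)\to N_a(x).
$$

**The translation.** It suffices to realize $x\mapsto-x-w/2$ at cost $3$ and then dilate by $-1$. For the first kind of program, (4) gives
$$
F_{1/b,\,b}(bx)=(b-1)x+b^{-1}\nabla\Lambda_b(b^2x)\to-x-w/2.
$$

For the second kind, let $\rho=\bar h-1>1$, let $\ell$ be odd, and put $b=\rho^{-\ell}$. Start from $y_0=bx$ and iterate $y_{j+1}=F_{\bar h,b}(y_j)$. By (4), $m_b(y)=-bw/2+O(b^2+b\|y\|)$ uniformly in $y$. Therefore
$$
\frac{y_{j+1}}b+\frac w2=-\rho\Big(\frac{y_j}b+\frac w2\Big)+O(b+\|y_j\|).
$$
The vectors $u_j=(-\rho)^{-j}(y_j/b+w/2)$ thus satisfy
$$
u_0=x+w/2,\qquad\|u_{j+1}-u_j\|\le C'b\,(1+\|u_j\|),
$$
where $C'$ depends only on the data and $\bar h$. Since $\ell b\to0$ as $\ell\to\infty$, the discrete Grönwall inequality gives $u_\ell\to u_0$. Hence $y_\ell=-u_\ell-bw/2\to-x-w/2$. ∎

### B.3 Proof of Lemma 3

(a) As $\epsilon\to0$, we have $\epsilon^{-1}N_a(\epsilon x)\to(aI+\Sigma)x$. So $aI+\Sigma$ has cost at most $7$. Put $\pi_i=\prod_{j\ne i}(\lambda_i-\lambda_j)\ne0$. For any diagonal $D$, inspecting each diagonal entry shows that
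$$
\frac1\epsilon\prod_{i=1}^d\Big(\Sigma-\lambda_iI+\frac{\epsilon D_{ii}}{\pi_i}I\Big)\to D.
$$
Thus $D$ has cost at most $7d+2$.

Conjugating the translation by $w/2$ with an invertible $D$ gives the translation by $Dw/2$. Every $w_i$ is nonzero, so these vectors are dense in $\mathbb R^d$. Limits give all translations.

(b) By taking limits, we may assume $\omega_i\neq0$ off $J$ and $\gamma_j\ne0$ on $J$. Let $D_{ii}=\omega_i$ off $J$ and $D_{jj}=\epsilon/\gamma_j$ on $J$. Conjugate the map $\epsilon N_{1/\epsilon}=\mathrm{id}+\epsilon\nabla\Lambda$ by $x\mapsto\theta+Dx$. The result has cost $O(d)$ and equals
$$
x\mapsto x+\epsilon D^{-1}\nabla\Lambda(\theta+Dx).
$$
As $\epsilon\to0$, it converges locally uniformly to (5).

(c) Let $a=1/(cL)$. Define diagonal matrices $D,D'$ that both have entry $1$ at $i$ and entry $0$ on $B\setminus\{i\}$. For $j\notin B$, set $D_{jj}=\epsilon$ and $D'_{jj}=1/(\epsilon(a+\lambda_j))$.

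Because $\Lambda$ is additive over blocks, the $i$-th coordinate of $D'N_a(Dx)$ is $ax_i+\phi(x_i)$. The other coordinates in $B$ vanish, and each coordinate $j\notin B$ tends to $x_j$ as $\epsilon\to0$. Precomposing with $x_i\mapsto L(x_i-u)$ and postcomposing with $x_i\mapsto cx_i+u+v$ gives the stated map. ∎

### B.4 Proof of Lemma 4

For $j\in J$ and $\zeta=(\theta,\omega)\in\mathbb R^B\times\mathbb R^{B\setminus J}$, put $g_{jm}(\zeta)=\partial_j\Lambda(\theta+\omega\odot x^m)$. We first show that the analytic functions $g_{j1},\dots,g_{jM}$ are linearly independent.

Let $i\notin J$ be a separating neighbor of $j$. For every $k\ge0$, we have $\partial_i^k\partial_j\Lambda\not\equiv0$. Otherwise $\partial_j\Lambda$ would be a bounded polynomial on every line parallel to $e_i$. It would then be constant on these lines, contradicting adjacency.

Suppose $\sum_mc_mg_{jm}\equiv0$. Differentiating $k$ times in $\omega_i$ at $\omega=0$ gives
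$$
\Big(\sum_mc_m(x_i^m)^k\Big)\,\partial_i^k\partial_j\Lambda(\theta)\equiv0,\qquad k=0,\dots,M-1.
$$
The numbers $x_i^m$ are distinct, so $c=0$ by the Vandermonde formula.

(a) Each difference $g_{jm}-g_{jm'}$ with $m\neq m'$ is a nonzero analytic function. Choose $\zeta$ outside their finitely many zero sets, and take $\gamma_j=1$.

(b) By linear independence, $\det[g_{jm}(\zeta_\ell)]_{m,\ell\le M}$ is a nonzero analytic function of $(\zeta_1,\dots,\zeta_M)$. Choose these parameters so that the determinant is nonzero for every $j\in J$.

The corresponding maps (5) read only coordinates outside $J$ and change only coordinates in $J$. Their composition therefore adds $\sum_\ell\gamma_{j\ell}\,g_{jm}(\zeta_\ell)$ to $x_j^m$. For each $j$, solving an invertible linear system for $(\gamma_{j\ell})_{\ell\le M}$ gives the prescribed values. ∎

### B.5 Proof of Lemma 5

**Diagonal maps and translations.** A single step at level $b_{u,n}$ shows that $I+hA$ is available for $h\ge0$. By (8), so is every small diagonal matrix. An arbitrary diagonal $D$ is the product of $I+hA$ and $(I+hA)^{-1}D$, and the second factor is small for large $h$.

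The empty program with $u'=u+1$ gives $\chi_{u+1,n}^{-1}\circ\chi_{u,n}(y)\to y-\dot x$. Diagonal conjugation and limits then give all translations.

**A nonlinear map.** Let $\Psi_b$ consist of the $d$ steps in (8) for $D=\kappa I$, all taken at level $b$. Put $\psi_b(y)=\Psi_b(x_b+y)-x_b$. Then
$$
\psi_{b_*}(y)=\kappa y+Q_0(y)+O(\|y\|^3),
$$
where $Q_0$ is homogeneous quadratic. The rescaled iterates $z_j=\kappa^{-j}\psi_{b_*}^{\circ j}(y)$ obey
$$
z_{j+1}-z_j=\kappa^{j-1}Q_0(z_j)+O(\kappa^{2j}\|z_j\|^3).
$$
For $y$ in a small ball, induction gives $\|z_j\|\le2\|y\|$, and hence $z_j=y+O(\|y\|^2)$. Summing the increments shows that $z_j$ converges uniformly to a continuous map
$$
H(y)=y+Q(y)+O(\|y\|^3),\qquad Q=\frac{Q_0}{\kappa(1-\kappa)}.
$$

At level $b=b_{u,n}$, the corresponding increments have norm at most $C_u\kappa^n\|z_j\|+C'\kappa^j\|z_j\|^2$, with $C'$ independent of $u$. Thus, on a ball independent of $u$ and for large $n$,
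$$
\|z_j\|\le2\|y\|,\qquad\|z_n-z_j\|=O(n\kappa^n+\kappa^j),\qquad j\le n.
$$
For fixed $j$, the iterate $z_j$ converges to its value at level $b_*$. Letting $n\to\infty$ and then $j\to\infty$ shows that $\kappa^{-n}\psi_b^{\circ n}\to H$ uniformly on this ball.

Now run the following program at level $b=b_{u,n}$. Take a step of size $\kappa^{-n}$, which sends $\chi_{u,n}(y)$ to $x_b+Ay+o(1)$. Take a step of fixed size $h>0$. Then apply $\Psi_b$ a total of $n$ times. After precomposing with $A^{-1}$, we find that
$$
G_h(y)=H\Big(y+h\big[\widehat m(x_*+y,b_*)-x_*-y\big]\Big)
$$
is available near $0$. Its linear part is $I+hA$.

**Quadratic shears.** Fix $i\ne j$. The coefficient of $y_i^2$ in the $j$-th coordinate of $G_h$ is
$$
Q_j(e_i)(1-h\mu_i)^2+\tfrac h2\,\partial_i^2\widehat m_j(x_*,b_*).
$$
This polynomial in $h$ is nonzero at $h=1/\mu_i$. So we can choose $h>0$ for which it is nonzero and $I+hA$ is invertible.

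Let $D$ have entry $\delta$ at $i$, entry $\delta^2$ at $j$, and entry $\delta^{3/2}$ elsewhere. As $\delta\to0$,
$$
D^{-1}(I+hA)^{-1}G_h(Dy)=y+c\,y_i^2e_j+O(\delta^{1/2})
$$
uniformly on compact sets, with $c\ne0$. This shear is therefore available.

**Polynomial shears.** For a given pair $(i,j)$, the polynomials $f$ that give available shears form a vector space, by composition and diagonal conjugation. The space is invariant under shifts of the argument, by conjugation with translations. So once it contains $t^k$, it contains all polynomials of degree at most $k$.

Suppose it contains $t^k$ for every pair, where $k\ge2$. Choose $l\notin\{i,j\}$ and perform, in order,
$$
y_l\mathrel{+}=y_i^k,\quad y_j\mathrel{+}=y_l^2,\quad y_l\mathrel{-}=2y_i^k,\quad y_j\mathrel{+}=y_l^2,\quad y_l\mathrel{+}=y_i^k,\quad y_j\mathrel{-}=2y_l^2.
$$
This restores $y_l$ and adds $2y_i^{2k}$ to $y_j$. Induction gives all degrees. ∎

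### B.6 Proof of Proposition 1

The determinant in Assumption 1 is a polynomial in the $N$ points. Consider the configuration with one copy of $2ie_i$ and two copies of $-ie_i$ for each $i\in[d]$, and all remaining points at the origin. It is centered, with $\Sigma=\operatorname{diag}(6i^2/N)$ and $w_i=6i^3/N$. The polynomial is nonzero there, and hence almost everywhere.

For the graph, draw the points independently from $\mathcal N(0,I_d)$. This law has the same null sets as Lebesgue measure. The centered $N\times d$ data matrix is invariant in law under orthogonal maps of $\mathbb R^N$ that fix the all-ones vector $\mathbf 1$. Each of its $d$ left singular vectors is therefore, up to sign, uniform on the unit sphere of $\mathbf 1^\perp$, and has distinct entries almost surely.

Thus each principal component takes $N$ distinct values. Any two of them determine each other, so they are dependent. If $\partial_i\partial_j\Lambda\equiv0$, the restriction of $\Lambda$ to the $(i,j)$-plane would be additive, and these two components would be independent. Hence the graph is complete. ∎

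### B.7 Proof of Corollary 1

Consider the data law $p_1\otimes\dots\otimes p_L$. Its covariance has distinct eigenvalues. By independence and centering, its vector $w$ is the concatenation of those of the factors. So it satisfies Assumption 1, and its blocks are exactly the $L$ factors.

Theorem 1(b) supplies coefficients that attain $q_1\otimes\dots\otimes q_L$. On the $\ell$-th block, this sampler is recursion (1) with the score of $p_\ell$ and those same coefficients. ∎
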